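# SUPERLINEAR CONVERGENCE OF HAN'S UNMODIFIED MINIMAX METHOD AT NONDEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Han's method minimizes the maximum of finitely many smooth functions by sequential quadratic programming with an exact line-search on a penalty function. He proved that its accumulation points are stationary if its matrices are bounded and uniformly positive definite. The line-search may reject the unit step arbitrarily near a solution, and for this reason the method is usually modified to obtain a superlinear rate. We obtain such a rate without modifying it.

In addition to Han's hypothesis, let the functions be twice continuously differentiable, and let one accumulation point be nondegenerate (linear independence, strict complementarity and second-order sufficiency). Under a Dennis–Moré condition, the iterates then converge Q-superlinearly in groups of an explicit number of steps. With Powell's damped update they converge R-superlinearly. If the functions are uniformly convex with bounded, Lipschitz Hessians and the minimizer is nondegenerate, Powell's update gives global and one-step Q-superlinear convergence from any positive definite initial matrix, and no bounds on the matrices need be assumed. These results also hold for an Armijo–Wolfe search. They fail for Armijo backtracking.

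AMS (MOS) Subject Classification: 65K05, 90C30, 90C47, 90C55

Key Words: Minimax, Quasi-Newton method, Maratos effect, Superlinear convergence

### SIGNIFICANCE AND EXPLANATION

A line-search makes a quasi-Newton method reliable far from a solution, but on a minimax problem it can shorten good steps near the solution. This is the Maratos effect. We show that in Han's method, near a nondegenerate solution and with sufficiently accurate matrices, the effect limits itself: a run of shortened steps creates the conditions under which a very effective step is taken.

## 1. Introduction

Our subject is the problem

$$
\min_{x\in\mathbb R^n}\ \varphi(x),\qquad \varphi(x)=\max_{1\le i\le m}f_i(x), \tag{1.1}
$$

where the $f_i$ are twice continuously differentiable. Han [6] applies sequential quadratic programming to its reformulation

$$
\min\{\eta:\ f_i(x)\le\eta,\ i=1,\dots,m\} \tag{1.2}
$$

and chooses the stepsize by minimizing an $\ell_1$ penalty function. His main result [6, Theorem 4.2], which needs only one continuous derivative, is that accumulation points are stationary when the matrices are bounded and uniformly positive definite. It gives no rate.

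Local superlinear convergence with unit steps is classical; see Powell [10] and Boggs, Tolle and Wang [1]. It does not transfer directly to Han's method because, as Maratos [8] found, a unit step can increase the penalty function however near the solution it starts. Global and superlinear convergence have been combined by changing the algorithm. The devices include second-order corrections and curved searches [5, 9, 12], the watchdog technique [4], and the nonmonotone search of Zhou and Tits [13] for (1.1). Without such a device, Byrd and Nocedal [3] prove R-linear convergence of a related $\ell_1$ line-search method, and Yuan [11] shows that a trust region method for (1.1) can be only linearly convergent. We know of no earlier superlinear result for Han's unmodified method at a general nondegenerate solution.

We prove one here. Theorem 4.2 adds to Han's conclusion a rate estimate that holds at a nondegenerate accumulation point for every matrix sequence he admits. Theorem 4.3 gives conditions under which only finitely many steps are shortened. Theorems 5.2 and 5.3 treat Powell's update, which Han recommends.

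It is familiar from the analysis of the watchdog technique [3, 4] that the unit step is acceptable when the constraint residual is large compared with the squared error. Our contribution is to show that shortened steps force this situation. A step of length $\lambda$ along a good direction multiplies the squared error by about $(1-\lambda)^2$. It multiplies the residual only by $1-\lambda$, and adds a second-order term. The line-search prevents these two contributions to the residual from cancelling for long.

Section 2 specifies the method, and Section 3 contains the estimates for one iteration. The convergence theorems are in Sections 4 and 5. Section 6 gives examples showing their limits.

## 2. The Method

Norms are Euclidean, and $t_+=\max\{t,0\}$. A point $\bar x$ is *stationary* if there is a vector $\bar v\ge0$, supported on $J=\{i:f_i(\bar x)=\varphi(\bar x)\}$, with $\sum\bar v_i=1$ and $\sum\bar v_i\nabla f_i(\bar x)=0$.

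The starting pair $(x_0,\eta_0)$ is arbitrary. Given $(x_k,\eta_k)$ and a symmetric positive definite matrix $B_k$, let $(d_k,\delta_k)$ solve

$$
\min_{d,\delta}\ \tfrac12d^TB_kd+\delta\quad\text{s.t.}\quad f_i(x_k)+\nabla f_i(x_k)^Td\le\eta_k+\delta,\quad i=1,\dots,m. \tag{2.1}
$$

The solution exists and is unique [6, Theorem 3.1]. A multiplier vector $v^k$ of (2.1) vanishes on the inactive constraints and satisfies

$$
B_kd_k+\sum_iv_i^k\nabla f_i(x_k)=0,\qquad \sum_iv_i^k=1,\qquad v^k\ge0. \tag{2.2}
$$

If $d_k=0$, then $x_k$ is stationary and the method stops. We assume throughout that $d_k\ne0$ for all $k$.

The penalty function is

$$
\theta(x,\eta)=\eta+\sum_i\bigl(f_i(x)-\eta\bigr)_+\ \ge\ \varphi(x).
$$

Put

$$
\theta_k=\theta(x_k,\eta_k),\quad \ell_k=\eta_k+\delta_k,\quad \Delta_k=\theta_k-\ell_k,\quad p_k(\lambda)=\theta(x_k+\lambda d_k,\eta_k+\lambda\delta_k),
$$

and let $p_k'$ be the right derivative. The next iterate is $(x_k,\eta_k)+\lambda_k(d_k,\delta_k)$, and we write $\mu_k=1-\lambda_k$. One of two stepsize rules is used throughout a run.

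**(E)** Han's rule: $\lambda_k$ is any minimizer of $p_k$ on $[0,1]$. For this rule we set $\sigma=0$.

**(AW)** Fix $0<\sigma_0<\frac12$ and $\sigma_0<\sigma<1$. Take $\lambda_k=1$ if $p_k(1)\le\theta_k-\sigma_0\Delta_k$. Otherwise take any $\lambda_k\in(0,1)$ with

$$
p_k(\lambda_k)\le\theta_k-\sigma_0\lambda_k\Delta_k,\qquad p_k'(\lambda_k)\ge-\sigma\Delta_k .
$$

The second is a weak Wolfe rule of the kind used in nonsmooth optimization [7]. Both rules have the property

$$
\lambda_k<1\quad\Longrightarrow\quad p_k'(\lambda_k)\ge-\sigma\Delta_k. \tag{2.3}
$$

Han's hypothesis on the matrices is that, for some $\alpha\ge\beta>0$,

$$
\beta I\preceq B_k\preceq\alpha I\qquad\text{for all }k. \tag{2.4}
$$

We call a stationary point $\bar x$ *nondegenerate* if

1. the gradients $\nabla f_i(\bar x)$, $i\in J$, are affinely independent;
2. $\bar v_i>0$ for $i\in J$;
3. $W=\sum\bar v_i\nabla^2f_i(\bar x)$ is positive definite on $T=\{d:\nabla f_i(\bar x)^Td=0,\ i\in J\}$.

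These are the usual linear independence, strict complementarity and second-order conditions for (1.2).

At such a point let $\Pi$ be the orthogonal projector onto $T$, and put $q_i(d)=\frac12d^T\nabla^2f_i(\bar x)d$ and $q(d)=\frac12d^TWd$. Define

$$
\kappa=\max_{0\ne d\in T}\frac{\sum_{i\in J}q_i(d)_+}{q(d)}\ \ge1,\qquad \nu=1-\max_i\bar v_i,
$$

with $\kappa=1$ if $T=\{0\}$. Set $N=1$ if $|J|=1$, and otherwise

$$
N=|J|+2+\left\lceil\frac{6\kappa}{\nu(1-\sigma)^2}\right\rceil. \tag{2.5}
$$

We measure the accuracy of $B_k$ and the continuity of the Hessians by

$$
\epsilon_k=\frac{\min\{\|\Pi(B_k-W)d_k\|,\ \|\Pi(B_k-W)\Pi d_k\|\}}{\|d_k\|},
$$

$$
\omega(t)=t+\max_i\max_{\|x-\bar x\|\le t}\|\nabla^2f_i(x)-\nabla^2f_i(\bar x)\|.
$$

Thus $\epsilon_k\to0$ under either of the standard Dennis–Moré conditions, the one-sided condition of [1] or the two-sided condition of [10].

## 3. Validity of the step

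We first examine the line-search, without using (2.4). Write $c_{k,i}=f_i(x_k)-\eta_k$ and

$$
r_{k,i}(\lambda)=f_i(x_k+\lambda d_k)-f_i(x_k)-\lambda\nabla f_i(x_k)^Td_k .
$$

Complementarity and (2.2) give

$$
\Delta_k=\bigl(\theta_k-\varphi(x_k)\bigr)+\sum_iv_i^k\bigl(\varphi(x_k)-f_i(x_k)\bigr)+d_k^TB_kd_k, \tag{3.1}
$$

where all three terms are nonnegative. In particular $\Delta_k>0$.

Drop the index $k$ for the moment, and let $c_i(\lambda)=f_i(x+\lambda d)-\eta-\lambda\delta$. For a given $\lambda$, set $\chi_i=1$ if $c_i(\lambda)>0$, or if $c_i(\lambda)=0<c_i'(\lambda)$. Set $\chi_i=0$ otherwise. Define

$$
D=\sum_i\bigl((c_i)_+-\chi_ic_i\bigr)\ge0 .
$$

A nonzero term of $D$ equals $|c_i|$, and it occurs only when $c_i\,c_i(\lambda)\le0$.

**Lemma 3.1.** *For $0\le\lambda\le1$,*

$$
p(\lambda)\le p(0)-\lambda\Delta-(1-\lambda)D+\sum_i\chi_ir_i(\lambda), \tag{3.2}
$$

$$
p'(\lambda)+\Delta\le D+\sum_i\chi_ir_i'(\lambda). \tag{3.3}
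$$

*Proof.* We have

$$
p(\lambda)=\eta+\lambda\delta+\sum\chi_ic_i(\lambda),\qquad p'(\lambda)=\delta+\sum\chi_ic_i'(\lambda),\qquad \Delta=\sum(c_i)_+-\delta .
$$

The constraints of (2.1) give $c_i(\lambda)\le(1-\lambda)c_i+r_i(\lambda)$ and $c_i'(\lambda)\le-c_i+r_i'(\lambda)$. Substitution yields both claims. Q.E.D.

**Lemma 3.2.** *Each rule admits a stepsize, and $\lambda_k>0$. If $L>0$ and $\|\nabla^2f_i\|\le L/m$ on $[x_k,x_k+d_k]$ for all $i$, then*

$$
\theta_k-\theta_{k+1}\ge\gamma_0\,\Delta_k\min\left\{1,\frac{\Delta_k}{L\|d_k\|^2}\right\}, \tag{3.4}
$$

*where $\gamma_0>0$ depends only on the parameters of the rule.*

*Proof.* By (3.2), $p'(0)\le-\Delta<0$, which settles the first claim for (E). If (AW) rejects the unit step, then $p(\lambda)+\sigma_0\lambda\Delta$ attains its minimum over $[0,1]$ at an interior point, and that point is acceptable.

Let $\hat\lambda=\min\{1,(1-\sigma)\Delta/(2L\|d\|^2)\}$. For $\lambda\le\hat\lambda$, (3.2) gives

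$$
p(0)-p(\lambda)\ge\tfrac12\lambda\Delta+(1-\lambda)D. \tag{3.5}
$$

So (E) achieves a decrease of at least $\hat\lambda\Delta/2$. Under (AW), the decrease is at least $\sigma_0\hat\lambda\Delta$ if $\lambda_k\ge\hat\lambda$. If $\lambda_k<\hat\lambda$, then (2.3) and (3.3) give $D\ge(1-\sigma)\Delta/2$, and by (3.5) the decrease is at least $(1-\sigma)\Delta/2$. Q.E.D.

Now let $\bar x$ be nondegenerate. In the lemmas and proofs below we normalize $\bar x=0$ and $\varphi(\bar x)=0$. In Lemmas 3.3 and 4.1, the constants $C$ and those implied by $O(\cdot)$ depend only on the problem, $\bar x$, $\alpha$, $\beta$ and the stepsize rule.

With $\mathcal L=\sum\bar v_if_i$ we have

$$
\theta_k=\mathcal L(x_k)+P_k,\qquad P_k=\sum_i\bigl((c_{k,i})_+-\bar v_ic_{k,i}\bigr)\ge0. \tag{3.6}
$$

If $|J|\ge2$, then $0<\bar v_i<1$ on $J$, so that

$$
|c_{k,i}|\le CP_k\quad(i\in J),\qquad P_k\ge\nu\sum_{i\in J}(c_{k,i})_+. \tag{3.7}
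$$

**Lemma 3.3.** *Assume (2.4). There is a ball $U$ about the nondegenerate point $0$ such that the following hold whenever $x_k\in U$.*

*(a) The constraints of (2.1) with $i\in J$ are active. Moreover $v^k=\bar v+O(\|x_k\|)$, $\ell_k=O(\|x_k\|^2)$, and $C^{-1}\|x_k\|\le\|d_k\|\le C\|x_k\|$.*

*(b) $\|x_k+d_k\|\le C\bigl(\|\Pi(B_k-W)d_k\|+\omega(\|x_k\|)\|x_k\|\bigr)$.*

*(c) $\|x_k\|^2+P_k+\|x_k-\Pi x_k\|+\|d_k-\Pi d_k\|\le C\theta_k$, and $\theta_k\le C\Delta_k$.*

*(d) $\theta_{k+1}\le C\|x_k\|^2$. If (AW) is used and $\lambda_k<1$, then also $\theta_k\le C\|x_k\|^2$.*

*Proof.* Consider the linear system

$$
Bd+\sum_{J}v_i\nabla f_i(x)=0,\qquad\sum_Jv_i=1,\qquad f_i(x)+\nabla f_i(x)^Td=\ell\quad(i\in J)
$$

in $(d,\ell,v)$. At $x=0$ it has the solution $(0,0,\bar v)$. It is nonsingular there: a homogeneous solution has $d^TBd=-\ell\sum v_i=0$, hence $d=0$ and $\ell=0$, and then $v=0$ by affine independence. The matrices allowed by (2.4) form a compact set, so for small $x$ the solution is $(0,0,\bar v)+O(\|x\|)$ uniformly in $B$. Its multipliers are positive and the constraints outside $J$ are slack. It therefore gives the solution of (2.1) and its unique multiplier vector.

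The last group of equations reads $\nabla f_i(0)^T(x+d)=\ell+O(\|x\|^2)$. Averaging with the weights $\bar v_i$ gives $\ell=O(\|x\|^2)$, and then

$$
(I-\Pi)(x+d)=O(\|x\|^2). \tag{3.8}
$$

Since $\Pi\nabla f_i(0)=0$ for $i\in J$, projecting the first equation gives

$$
\Pi W(x+d)=\Pi(W-B)d+O\bigl(\omega(\|x\|)\|x\|\bigr).
$$

As $\Pi W\Pi$ is invertible on $T$, this and (3.8) prove (b). For small $x$, (b) implies $\|x\|\le C\|d\|$, which completes (a).

For $i\in J$ we have $\nabla f_i(0)^Tx=c_i-\sum_j\bar v_jc_j+O(\|x\|^2)$. By (3.7),

$$
\|x-\Pi x\|\le C(P+\|x\|^2).
$$

This also holds when $|J|=1$, because then $\Pi=I$. The second-order condition now gives

$$
\mathcal L(x)\ge2\gamma\|x\|^2-C\|x\|(P+\|x\|^2)
$$

for some $\gamma>0$ and all small $x$. Hence $\theta\ge\gamma\|x\|^2+P/2$ on a small ball. Together with (3.8), this proves the first part of (c). The second follows from $\theta=\Delta+\ell$, $\ell=O(\|d\|^2)$ and $\Delta\ge\beta\|d\|^2$.

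Finally, (3.2) gives $p(1)\le\ell+C\|d\|^2\le C\|x\|^2$. This proves (d) unless (AW) rejects the unit step. In that case $p(1)>(1-\sigma_0)\theta+\sigma_0\ell$, and so $\theta\le C\|x\|^2$. Q.E.D.

## 4. Global and superlinear convergence

The following estimate is the basis of all our results.

**Lemma 4.1.** *Assume (2.4), and let $0$ be nondegenerate. There are constants $C$ and $\theta^*>0$ such that, if $x_k\in U$ and $\theta_k\le\theta^*$, then all later iterates lie in $U$ and*

$$
\theta_{k+N}\le C\Bigl(\epsilon_k+\dots+\epsilon_{k+N-1}+\omega\bigl(C\sqrt{\theta_k}\bigr)\Bigr)\theta_k. \tag{4.1}
$$

*Proof.* Renumber so that $k=0$. By Lemma 3.3, if $x_j\in U$, then the segment $[x_j,x_j+d_j]$ lies within $C_0\sqrt{\theta_j}$ of the origin, for a constant $C_0\ge1$. Since $\theta_j$ decreases, induction shows for small $\theta^*$ that all these segments lie in $U$ and within $C_0\sqrt{\theta_0}$ of the origin. Put

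$$
e=\epsilon_0+\dots+\epsilon_{N-1}+\omega(C_0\sqrt{\theta_0}),\qquad h=e\,\theta_0 .
$$

We suppose that $\theta_N>Kh$, and obtain a contradiction when the constant $K\ge1$ is large enough. The other constants do not depend on $K$. Note that $\sqrt{\theta_0}\le e<1/K$.

We have $\|\Pi(B_j-W)d_j\|\le\epsilon_j\|d_j\|+C\|d_j-\Pi d_j\|$. Lemma 3.3 therefore gives

$$
x_j+d_j=O(e\sqrt{\theta_0})\qquad(0\le j<N). \tag{4.2}
$$

*Step 1: one active function.* Let $J=\{1\}$. Then $f_1$ is convex near $0$ and the other functions are inactive, so

$$
p_0(1)=\max\{\ell_0,f_1(x_0+d_0)\}=f_1(x_0+d_0)=O(\|x_0+d_0\|^2)=O(h).
$$

By (4.2), $\ell_0=-f_1(x_0)+O(h)$, and hence $\Delta_0\le2\theta_0+O(h)$. Since $\sigma_0<\frac12$, rule (AW) accepts the unit step when $e$ is small. Under either rule, then, $\theta_1\le p_0(1)=O(h)$. This is a contradiction for large $K$.

From now on $|J|\ge2$. By (3.7) and Lemma 3.3(c), $\eta_j=O(\sqrt{\theta_0})$. For small $\theta^*$ we thus have $c_{j,i}<0$ for all $j$ and all $i\notin J$. These indices contribute nothing to (3.3).

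*Step 2: the iterates follow a ray.* Let $u=\Pi x_0$, $\pi_j=\mu_0\cdots\mu_{j-1}$ and $E_j=\pi_j^2q(u)$, where $\pi_0=1$. From $x_{j+1}=\mu_jx_j+\lambda_j(x_j+d_j)$, (4.2) and Lemma 3.3(c), we get

$$
x_j=\pi_ju+O(e\sqrt{\theta_0}),\qquad d_j=-\pi_ju+O(e\sqrt{\theta_0})\qquad(j<N).
$$

By Lemma 3.3(d), $Kh<\theta_{j+1}\le C\|x_j\|^2\le C(E_j+h)$. For large $K$ it follows that

$$
E_j>0,\qquad h/E_j=O(1/K)\qquad(j<N). \tag{4.3}
$$

In particular $u\ne0$, and $\lambda_j<1$ for $j\le N-2$. We consider only these $N-1$ steps.

Put $a_i=q_i(u)/q(u)$ for $i\in J$. The constraints with $i\in J$ are active in (2.1), so Taylor's formula gives

$$
\bigl|c_{j+1,i}-\mu_jc_{j,i}-\lambda_j^2E_ja_i\bigr|\le C_1h, \tag{4.4}
$$

and $r_{j,i}'(\lambda_j)=2\lambda_jE_ja_i+O(h)$.

Averaging the active constraints gives $\ell_j=\mathcal L(x_j)+\nabla\mathcal L(x_j)^Td_j$. By (3.6), therefore, $\Delta_j=P_j+2E_j+O(h)$. Let $\chi_{j,i}$ and $D_j$ be the quantities of Lemma 3.1 at $\lambda=\lambda_j$, and define

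$$
A_j=\sum_{i\in J}\chi_{j,i}(a_i)_+\in[0,\kappa],\qquad R_j=\sum_{i\in J,\ a_i>0}(c_{j,i})_+ .
$$

Then (2.3), (3.3) and (3.7) imply

$$
(1-\sigma)(2E_j+\nu R_j)\le D_j+2\lambda_jE_jA_j+O(h). \tag{4.5}
$$

*Step 3: few residuals change sign.* Say that $i\in J$ *crosses* at step $j$ if

$$
c_{j,i}\,c_{j+1,i}\le0\qquad\text{and}\qquad\mu_j|c_{j,i}|>NC_1h .
$$

Each index crosses at most once. Indeed, suppose $a_i\ge0$, so that $c_{j+1,i}\ge\mu_jc_{j,i}-C_1h$ at every step. A crossing then requires $c_{j,i}<-NC_1h$ and $c_{j+1,i}\ge0$. After it, the residual stays at least $-NC_1h$ throughout the remaining steps, which excludes a second crossing. The case $a_i\le0$ is symmetric.

Call a step *regular* if no index crosses. There are at least $N-1-|J|$ regular steps. At each of them $D_j=O(h/\mu_j)$, by the remark preceding Lemma 3.1.

*Step 4: the residual outgrows the squared error.* By (4.4), every step satisfies

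$$
R_{j+1}\ge\mu_jR_j-O(h).
$$

At a regular step, $\chi_{j,i}=1$ implies $c_{j+1,i}\ge0$, and hence $\mu_jc_{j,i}\ge\mu_j(c_{j,i})_+-NC_1h$. So at a regular step (4.4) gives

$$
R_{j+1}\ge\mu_jR_j+\lambda_j^2E_jA_j-O(h).
$$

Set $g_j=1+\nu R_j/E_j\ge1$. Divide the last two inequalities by $E_{j+1}=\mu_j^2E_j$, and divide (4.5) by $E_j$. In view of (4.3) and $\mu_jE_j\ge E_{j+1}$, there is a positive $\xi=O(1/K)$ such that $g_{j+1}\ge g_j-\xi$ at every step, while at regular steps

$$
g_{j+1}\ge g_j+\nu\lambda_j^2A_j-\xi,\qquad(1-\sigma)(1+g_j)\le2\lambda_jA_j+\xi .
$$

Take $K$ so large that $\xi\le1-\sigma$, and let $\gamma=\nu(1-\sigma)^2/(4\kappa)$. At a regular step we then have

$$
(1-\sigma)g_j\le2\lambda_jA_j\le2\kappa .
$$

Since $\lambda_j^2A_j\ge(\lambda_jA_j)^2/\kappa$, it follows that

$$
g_{j+1}+\xi\ge g_j+\gamma g_j^2,\qquad\gamma g_j\le\tfrac12 .
$$

Now $1/g\le1/(g+\xi)+\xi$ for $g\ge1$. A regular step therefore gives

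$$
\frac1{g_{j+1}}\le\frac1{g_j}-\frac{\gamma}{1+\gamma g_j}+\xi\le\frac1{g_j}-\frac{2\gamma}3+\xi ,
$$

and any other step gives $1/g_{j+1}\le1/g_j+\xi$. By (2.5), at least $1+3/(2\gamma)$ steps are regular. Summing and using $g_0\ge1$, we obtain

$$
0<\frac1{g_{N-1}}\le-\frac{2\gamma}{3}+N\xi .
$$

This is false for large $K$. Q.E.D.

We can now strengthen Han's theorem.

**Theorem 4.2.** *Let the matrices satisfy (2.4), and let the stepsizes follow (E) or (AW). Then every accumulation point $\bar x$ of $\{x_k\}$ is stationary. If $\bar x$ is nondegenerate, then $x_k\to\bar x$, the gaps $\Theta_k=\theta_k-\varphi(\bar x)$ tend to zero at least Q-linearly, and for all large $k$*

$$
\Theta_{k+N}\le C\Bigl(\epsilon_k+\dots+\epsilon_{k+N-1}+\omega\bigl(C\sqrt{\Theta_k}\bigr)\Bigr)\Theta_k .
$$

*In that case the following also hold.*

*(a) If $\epsilon_k\to0$, then $\|x_{k+N+1}-\bar x\|=o(\|x_k-\bar x\|)$.*

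*(b) If the Hessians are Lipschitz near $\bar x$ and $\epsilon_k=O(\|x_{k-1}-\bar x\|)$, then $\|x_{k+N+1}-\bar x\|=O(\|x_k-\bar x\|^{3/2})$.*

*Proof.* The decreasing sequence $\theta_k$ is bounded below by $\varphi(\bar x)$. Along a subsequence with $x_k\to\bar x$, the directions are bounded by (2.2) and (2.4), so one $L$ serves in (3.4). Since $\Delta_k\ge\beta\|d_k\|^2$, we get $\Delta_k\to0$ and $d_k\to0$ along this subsequence. By (2.2) and (3.1), any accumulation point of the corresponding $v^k$ shows that $\bar x$ is stationary.

Let $\bar x=0$ be nondegenerate. Lemma 3.3(c) gives $\theta_k\to0$ along the subsequence, hence along the whole sequence. Lemma 4.1 therefore applies for all large $k$, and $\|x_k\|^2\le C\theta_k\to0$. The Q-linear rate follows from (3.4) and $\theta_k\le C\Delta_k$.

By Lemma 3.3(c) and (d),

$$
\|x_j\|^2\le C\theta_j\le C\theta_{k+1}\le C'\|x_k\|^2\qquad(j>k).
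$$

Combining this with (4.1) at the index $k+1$ proves (a) and (b). Q.E.D.

When the Hessians are Lipschitz, part (b) covers the Newton matrices $B_k=\sum v_i^{k-1}\nabla^2f_i(x_k)$, provided they satisfy (2.4).

Under a further curvature condition, the convergence is superlinear in one step.

**Theorem 4.3.** *In Theorem 4.2, let $\bar x$ be nondegenerate and let $\Pi(B_k-W)d_k=o(\|d_k\|)$. Assume that*

$$
\text{no }d\ne0\text{ satisfies }q_i(d)=0\text{ for all }i\in J, \tag{4.6}
$$

*as is the case when $W$ is positive definite. If rule (E) is used, assume also that the $f_i$, $i\in J$, are convex near $\bar x$. Then*

$$
\|x_{k+1}-\bar x\|=o(\|x_k-\bar x\|).
$$

*If $|J|\ge2$, then moreover $\lambda_k=1$ for all large $k$.*

*Proof.* By Lemma 3.3(b), $x_k+d_k=o(\|x_k\|)$, and so

$$
x_{k+1}=\mu_kx_k+o(\|x_k\|). \tag{4.7}
$$

If $|J|=1$, Step 1 of Lemma 4.1 gives $\theta_{k+1}\le p_k(1)=o(\|x_k\|^2)$ for large $k$, and Lemma 3.3(c) finishes the proof.

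Let $|J|\ge2$. We claim that, for large $k$,

$$
\lambda_k<1\quad\Longrightarrow\quad\theta_k\le C_2\|x_k\|^2. \tag{4.8}
$$

For (AW) this is Lemma 3.3(d). For (E), convexity gives $c_{k+1,i}\ge\mu_kc_{k,i}$ for $i\in J$. Each residual is therefore eventually always negative or eventually always nonnegative, and a positive residual stays positive when $\mu_k>0$. Thus $D_k=0$ whenever $k$ is large and $\lambda_k<1$. Now (2.3) and (3.3) give $\Delta_k\le C\|d_k\|^2$, and (4.8) follows from Lemma 3.3.

By (3.7) and (4.8), $\mu_k|c_{k,i}|\le C\mu_k\|x_k\|^2$ for $i\in J$ and all large $k$. Also

$$
c_{k+1,i}=\mu_kc_{k,i}+\lambda_k^2q_i(d_k)+o(\|d_k\|^2).
$$

By (4.6), $\max_{i\in J}|q_i(d)|$ is bounded below by a positive multiple of $\|d\|^2$. Using (3.7) and Lemma 3.3 again, we find $\gamma>0$ and $\bar\mu>0$ such that

$$
\theta_{k+1}\ge\gamma\|x_k\|^2\qquad\text{whenever $k$ is large and }\mu_k\le\bar\mu .
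$$

Reduce $\bar\mu$ so that $4C_2\bar\mu^2<\gamma$. For such $k$, (4.7) then gives $\theta_{k+1}>C_2\|x_{k+1}\|^2$, and (4.8) forces $\mu_{k+1}=0$.

Thus a single large index with $\mu_k\le\bar\mu$ makes all later steps unit steps. Such an index exists, since otherwise (4.7) would contradict Theorem 4.2(a). The rate follows from (4.7). Q.E.D.

## 5. Convergence with Powell's update

Let $s_k=x_{k+1}-x_k$ and $y_k=\sum_iv_i^k\bigl(\nabla f_i(x_{k+1})-\nabla f_i(x_k)\bigr)$. Powell's update [10] is $B_{k+1}=B^+(B_k,s_k,y_k)$, where

$$
B^+=B-\frac{Bss^TB}{s^TBs}+\frac{zz^T}{s^Tz},\qquad z=ty+(1-t)Bs,
$$

$$
t=\frac{0.8\,s^TBs}{\max\{0.8\,s^TBs,\ s^TBs-s^Ty\}} .
$$

Since $s^Tz\ge0.2\,s^TBs$, it preserves positive definiteness. It is unchanged when $s$ and $y$ are multiplied by the same positive number, so we scale them to have $\|s_k\|=1$.

We use the function $\Psi(B)=\operatorname{tr}B-\log\det B>0$ of Byrd and Nocedal [2]. For a unit vector $s$ and a vector $z=as+w$ with $a>0$ and $w\perp s$, put

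$$
G_s(z)=\frac{\|z\|^2}{s^Tz}-\log s^Tz-1=(a-1-\log a)+\frac{\|w\|^2}{a}.
$$

This function is convex and nonnegative. It is $O(\|z-s\|^2)$ near $s$, and for bounded $z$ it is at least a positive multiple of $\|z-s\|^2$.

**Lemma 5.1.** *If $\|s\|=1$ and $s^Ty>0$, then*

$$
\Psi(B^+)\le\Psi(B)+G_s(y)-0.8\,G_s(Bs).
$$

*Proof.* The trace of the update and the identity $\det B^+=\det B\cdot s^Tz/s^TBs$ give $\Psi(B^+)-\Psi(B)=G_s(z)-G_s(Bs)$. By convexity this is at most $t\bigl(G_s(y)-G_s(Bs)\bigr)$, and $0.8\le t\le1$. Q.E.D.

The next theorem needs neither convexity nor a Dennis–Moré condition. Powell [10] obtained the same rate assuming unit steps, and we follow him in separating nearly tangential steps from the others.

**Theorem 5.2.** *Let the matrices be generated by Powell's update and satisfy (2.4). Under (E) or (AW), if $\{x_k\}$ has a nondegenerate accumulation point $\bar x$, then $\|x_k-\bar x\|^{1/k}\to0$.*

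*Proof.* By Theorem 4.2 and Lemma 3.3, $x_k\to0$ and $y_k=Ws_k+o(1)$. If $T=\{0\}$, then $\epsilon_k=0$ and Theorem 4.2(a) applies. Otherwise let the columns of $Z$ be a basis of $T$ with $Z^TWZ=I$. Put $\Psi_k=\Psi(Z^TB_kZ)$ and $\tau_k=\|s_k-\Pi s_k\|$. We claim that, for some $\gamma>0$,

$$
\gamma\epsilon_k^2\le\Psi_k-\Psi_{k+1}+C\tau_k+o(1). \tag{5.1}
$$

For $\tau_k\ge\frac12$ this follows from (2.4). Suppose $\tau_k<\frac12$. The function $(B,s,y)\mapsto\Psi(Z^TB^+Z)$ is locally Lipschitz where $B\succ0$ and $s\ne0$. So replacing $(s_k,y_k)$ by $(\Pi s_k,W\Pi s_k)$ changes $\Psi_{k+1}$ by $O(\tau_k)+o(1)$. Write $\Pi s_k=Z\hat s$. After the replacement, $Z^TB^+Z$ is Powell's update of $Z^TB_kZ$ with the pair $(\hat s,\hat s)$. By Lemma 5.1, this update decreases $\Psi$ by at least a positive multiple of

$$
\|(Z^TB_kZ-I)\hat s\|^2=\|Z^T(B_k-W)\Pi s_k\|^2 .
$$

This proves (5.1). Summation gives

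$$
\sum_{k<K}\epsilon_k^2\le C\sum_{k<K}\tau_k+o(K). \tag{5.2}
$$

Lemma 3.3 gives $\tau_k\|d_k\|\le C\theta_k$ and $\theta_{k+1}\le C\|d_k\|^2$ for large $k$. Hence

$$
\tau_k\,\theta_{k+1}/\theta_k\to0. \tag{5.3}
$$

Fix $\xi\in(0,1)$, and let $S_K=\{k<K:\tau_k>\xi\}$. All ratios $\theta_{k+1}/\theta_k$ are at most one. By (5.3), therefore, $\theta_K^{1/K}\to0$ along those $K$ for which $|S_K|\ge\xi K$.

For the other $K$ we have $\sum_{k<K}\tau_k\le2\xi K$. When $K$ is large, (5.2) and the Cauchy–Schwarz inequality give

$$
\sum_{k<K}\Bigl(\epsilon_k+\omega\bigl(C\sqrt{\theta_k}\bigr)\Bigr)\le C'\sqrt\xi\,K .
$$

Fix $k_0$ beyond which (4.1) holds, and multiply (4.1) over $M=\lfloor(K-k_0)/N\rfloor$ consecutive groups of $N$ steps. The arithmetic–geometric mean inequality yields $\theta_K\le(C''\sqrt\xi)^M\theta_{k_0}$, with $C''$ independent of $\xi$.

Thus $\limsup\theta_K^{1/K}\le(C''\sqrt\xi)^{1/N}$. Let $\xi\to0$ and use $\|x_k\|^2\le C\theta_k$. Q.E.D.

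For uniformly convex functions, hypothesis (2.4) can be removed.

**Theorem 5.3.** *Suppose that $\gamma I\preceq\nabla^2f_i(x)\preceq\Gamma I$ for all $x$ and $i$, where $\gamma>0$. Let the minimizer $\bar x$ of $\varphi$ be nondegenerate, and let the Hessians be Lipschitz near it. Use Powell's update with (E) or (AW), starting from any $(x_0,\eta_0)$ and any symmetric positive definite $B_0$. Then (2.4) holds and $x_k\to\bar x$ Q-superlinearly. If $|J|\ge2$, then $\lambda_k=1$ for all large $k$.*

*Proof.* The method is invariant under linear changes of the variable $x$, so we may assume $W=I$. Constants may now depend on the starting data. Put $G_k=G_{s_k}(B_ks_k)$ and $H_k=G_{s_k}(y_k)$. The vector $y_k$ is an average of Hessians applied to $s_k$, so $H_k$ is bounded. Lemma 5.1 gives

$$
\Psi(B_K)+0.8\sum_{k<K}G_k\le\Psi(B_0)+\sum_{k<K}H_k. \tag{5.4}
$$

Hence $\|B_k\|\le C(k+1)$. As in [2], it also follows that, for every $K$, at least half of the indices $k<K$ satisfy $G_k\le C$.

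At those indices $s_k^TB_ks_k$ is bounded away from zero and $B_ks_k$ is bounded. By (3.1), $\|d_k\|^2+\|B_kd_k\|^2\le C\Delta_k$ there. Uniform convexity, (2.2) and (3.1) give

$$
0\ge\sum_iv_i^kf_i(0)\ge\sum_iv_i^kf_i(x_k)-\frac{\|B_kd_k\|^2}{2\gamma}\ge\theta_k-C\Delta_k .
$$

By (3.4), each of these steps reduces $\theta_k$ by a fixed factor. So $\theta_k$ tends to zero geometrically, and so does $x_k$, because $\theta_k\ge\mathcal L(x_k)\ge\gamma\|x_k\|^2/2$.

We divide the large indices into two classes.

If $\Delta_k>\sqrt{\theta_k}$, then (3.4) and $\theta_{k+1}\ge0$ give

$$
s_k^TB_ks_k\le\Delta_k/\|d_k\|^2\le C\sqrt{\theta_k}.
$$

Thus $G_k\to\infty$ along this class, and $H_k\le0.4\,G_k$ for its large members.

If $\Delta_k\le\sqrt{\theta_k}$, put $e_k=(k+1)^{1/2}\theta_k^{1/4}$. Then $\|B_kd_k\|^2\le\|B_k\|\Delta_k=O(e_k^2)$, and (3.1) gives $v_i^k=O(\sqrt{\theta_k})$ for $i\notin J$. By (2.2) and affine independence, $v^k=\bar v+O(e_k)$. Consequently $y_k=s_k+O(e_k)$ and $H_k=O(e_k^2)$, which is summable.

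Inserting these bounds in (5.4) shows that $\Psi(B_k)$ is bounded and $\sum G_k<\infty$. The first fact gives (2.4). The second gives $(B_k-W)d_k=o(\|d_k\|)$. Theorem 4.3 now applies. Q.E.D.

## 6. Limits of the results

**Example 6.1 (backtracking is not enough).** Let $w_1,w_2,w_3\in\mathbb R^3$ be the vertices of an equilateral triangle centered at $0$ in the plane orthogonal to $e_3=(0,0,1)$. Let $f_i(x)=\|x\|^2+w_i^Tx$. The minimizer $0$ is nondegenerate. Take $B_k=2I$, which is the exact Hessian and is preserved by Powell's update.

At $x_k=ye_3$ and $\eta_k=2y^2$, we have

$$
d_k=-x_k,\qquad \ell_k=-y^2,\qquad \Delta_k=3y^2,\qquad p_k(0)=p_k(1)=2y^2,\qquad p_k(\tfrac12)=\tfrac12y^2 .
$$

Armijo backtracking by halving therefore rejects $1$ and accepts $\frac12$, for every $\sigma_0\in(0,1)$. The new pair is $x_{k+1}=(y/2)e_3$, $\eta_{k+1}=2(y/2)^2$, which has the same form. Hence $x_k=2^{-k}x_0$. All our superlinear conclusions thus fail for this rule, which lacks property (2.3).

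**Example 6.2 ($N$ must grow linearly with $\kappa$).** For $x=(s,y)\in\mathbb R^2$ and $\kappa\ge2$, let

$$
f_1=s+\kappa y^2,\qquad f_2=-s+(2-\kappa)y^2 .
$$

The origin is nondegenerate, with $\bar v=(\frac12,\frac12)$ and $W=\operatorname{diag}(0,2)$, and $\kappa$ is the constant of Section 2. Also $\theta=y^2+(|c_1|+|c_2|)/2$. When $y\ne0$, use

$$
B=\begin{pmatrix}1&t\\t&2+t^2\end{pmatrix},\qquad t=\frac{(\kappa-1)y^2-s}{y}. \tag{6.1}
$$

The optimality conditions of (2.1) then hold with $v=\bar v$, $d=((\kappa-1)y^2-s,\,-y)$ and $\ell=-y^2$.

Suppose that $(c_1,c_2)=\rho y^2(\kappa,2-\kappa)/(\kappa-1)$ with $\rho\ge0$. Then $t=(2\kappa-2-\rho)y$, and

$$
p(\lambda)=y^2\bigl[(1-\lambda)^2+(1-\lambda)\rho+(\kappa-1)\lambda^2\bigr].
$$

Rule (E) gives $\lambda=\min\{1,(2+\rho)/(2\kappa)\}$. If $\lambda<1$, the next iterate has the same form, with

$$
y^{\rm new}=\mu y,\qquad\rho^{\rm new}=\frac\rho\mu+(\kappa-1)\frac{\lambda^2}{\mu^2}. \tag{6.2}
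$$

Let $\kappa\ge12$, and start with $\rho_0=0$. As long as $\rho\le2$, we have $\lambda\le2/\kappa$ and $\rho^{\rm new}\le\rho+24/\kappa$. For $j\le\kappa/12$ it follows that $\rho_j\le2$ and $|y_j|\ge\frac56|y_0|$, so that $\theta_j\ge\frac{25}{36}\theta_0$. On the other hand, $\epsilon_j\to0$ and $\theta_0\to0$ as $y_0\to0$.

Lemma 4.1 is therefore false for this problem with any $N\le\kappa/12$, while (2.5) gives $N=4+\lceil12\kappa\rceil$. In particular, remedies for the Maratos effect can still save iterations when $\kappa$ is large.

**Example 6.3 (condition (4.6) cannot be omitted).** Take $\kappa=2$ in Example 6.2. Both functions are convex, but $d=(1,0)$ violates (4.6). Use rule (E), starting from $x=(0,y)$ and $\eta=0$ with $y\ne0$ small. Then $\rho=1$.

With the matrices (6.1), the first stepsize is $\frac34$, and (6.2) gives $\rho=13$. The second stepsize is $1$. It leads to $x=(s,0)$ and $\eta=-s$, where $s=y^2/16$. At this point use

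$$
B=\begin{pmatrix}1&2s\\2s&2\end{pmatrix}.
$$

Then $d=(-s,s^2)$ and $\ell=0$, with $v_1-v_2=s-2s^3$. The function $p(\lambda)=(1-\lambda)s+2\lambda^2s^4$ decreases on $[0,1]$. So the third step leads to $x=(0,s^2)$ and $\eta=0$, and the pattern repeats.

Along this sequence $x_k\to0$ and $B_k\to\operatorname{diag}(1,2)$, so (2.4) holds and $\Pi(B_k-W)\to0$. Yet $\|x_{k+1}\|\ge\frac14\|x_k\|$ at every third step. The multistep rate in Theorem 4.2(a) thus cannot in general be replaced by a one-step rate.
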